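# A Short Convergence Proof for a Distributed Observer with Random Activations and Random Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Lee recently proved that a buffered distributed observer for a forward-Euler linear model converges exponentially, with probability one, when the step size is small enough. This paper gives a short, self-contained proof of their theorem. An orthogonal projector is the mean of the identity and a reflection. This yields a one-step scalar inequality that covers projection, averaging, buffering, and plant growth at once. The proof assumes joint detectability, uniform stochastic strong connectivity, and a positive lower bound on the conditional probability that each agent averages. It does not need the upper bound on that probability or the independence conditions of the original theorem.

## I. Introduction

Consider the forward-Euler model of $\dot x=Ax$ with step size $\alpha>0$, observed by agents $i\in\mathcal N:=\{1,\dots,N\}$:
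$$
x[k+1]=\Phi_\alpha x[k],\qquad y_i[k]=C_ix[k],\qquad \Phi_\alpha:=I+\alpha A. \tag{1}
$$
Every agent must recover $x[k]\in\mathbb R^n$, although its own output may reveal only part of it. In the observer of Do and Lee [1], agents receive estimates over random links and keep them in buffers. At random times, an agent averages what it holds and uses the result in the directions that it cannot observe. Our subject is the convergence theorem [1, Th. 1] for this observer.

### A. Motivating Example

Suppose that each agent holds a real number at most $R$, and replaces it by a mean $z$ of at most $N$ such numbers. If $z'$ is one of them, then $R-z\ge (R-z')/N$. A gap below $R$ at one agent therefore spreads to every agent that it influences. This is the classical argument for scalar consensus; see, e.g., [2].

Now let the agents hold vectors of norm at most $R$, and let $z=P\bar z$, where $\bar z$ is the mean and $P$ is an orthogonal projector. Since $\|P-\frac12I\|=\frac12$, every unit vector $v$ satisfies
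$$
R-v^\top z\ \ge\ \tfrac12\,(R-v^\top\bar z)\ \ge\ \tfrac1{2N}\,(R-v^\top z').
$$
So the scalar argument survives the projection in every direction $v$, at the cost of a factor of two. An agent that can partly observe the direction $v$ supplies the initial gap.

### B. Distributed Observers and Projected Consensus

An observer with asynchronous updates over changing graphs is given in [3]. The design in [1] adapts an earlier one (reference 10 there) that requires $A$ to commute with the projectors onto the local unobservable subspaces; see also [4] for this condition. In [1], a small step size takes the place of commutativity.

The averaging rule is a form of projected consensus [5]. Exponential convergence of such iterations has been proved through products of projectors in which every projector occurs [6], [7], and through Lyapunov functions [8]. The proof in [1], which is the only proof of its theorem known to us, has a different structure. It bounds the ages of buffer entries and extracts a reduced system. It proves contraction of that system at $\alpha=0$ by contradiction, perturbs to $\alpha>0$, and counts favorable time windows with a concentration inequality. This leads to the question: *can the scalar consensus argument be applied directly to the actual estimation errors?*

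### C. Main Contribution

We show that it can. Once $R$ is allowed to grow slightly at each step, the inequality above holds for all local and buffered errors along every sample path (Lemma 2). The theorem follows by applying it along a path and taking expectations. The result contains [1, Th. 1] and omits its independence assumption and its upper bound on the averaging probabilities.

Several ingredients are borrowed. The bound on $P-\frac12I$ is the firm nonexpansiveness of projectors [9, Ch. 4], and it underlies a known proof of Buzano's inequality [10]. Gaps in the distance to the target set are propagated along paths in [11], and distances to half-spaces are used for averaging without projections in [12]. Contraction on an event of positive probability is turned into exponential moment decay in [13]. From [1] we keep the quotient seminorm, the maximum over buffers, and the separate treatment of the jointly unobservable subspace. Our contribution is Lemma 2 and the direct proof built on it.

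Section II states the observer and the theorem. Section III gives the proof and compares it with [1], and Section IV concludes. The three lemmas are proved in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. For a Hurwitz matrix $F$, let $\alpha_{\rm E}(F)$ be the minimum of $-2\operatorname{Re}\mu/|\mu|^2$ over its eigenvalues $\mu$, with value $+\infty$ in dimension zero. Then $I+\alpha F$ has spectral radius below one for $0<\alpha<\alpha_{\rm E}(F)$. For a nonnegative sequence, put $\operatorname{rate}(a_k):=\limsup_{k\to\infty} a_k^{1/k}$. For nonnegative $a_k,b_k,r$, unrolling the recursion shows that
$$
a_{k+1}\le ra_k+b_k\ \text{ for all }k\quad\Longrightarrow\quad \operatorname{rate}(a_k)\le\max\{r,\operatorname{rate}(b_k)\}. \tag{2}
$$

## II. Distributed Observer Design

We recall the design of [1]. Let $\bar{\mathcal O}_i$ be the unobservable subspace of $(C_i,A)$, with orthogonal projector $P_i$. Write $Q_i:=I-P_i=M_iM_i^\top$, where $M_i$ has orthonormal columns. The pair $(\bar C_i,\bar A_i):=(C_iM_i,M_i^\top AM_i)$ is observable. Choose $\bar L_i$ so that $F_i:=\bar A_i-\bar L_i\bar C_i$ is Hurwitz, and put $L_i:=M_i\bar L_i$. From $A\bar{\mathcal O}_i\subseteq\bar{\mathcal O}_i\subseteq\ker C_i$ we get
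$$
M_i^\top(A-L_iC_i)=F_iM_i^\top,\qquad C_i=C_iQ_i. \tag{3}
$$

**Assumption 1.** The system is jointly detectable. That is, the restriction of $A$ to the invariant subspace $\mathcal S:=\bigcap_i\bar{\mathcal O}_i$ is Hurwitz.

At step $k\ge0$, agent $i$ hears from a random set $\mathcal N_i[k]\subseteq\mathcal N\setminus\{i\}$. The graph $\mathcal G[k]$ has an edge $(j,i)$ for each $j\in\mathcal N_i[k]$. A random variable $\Delta_i^k\in\{0,1\}$ takes the value $0$ when agent $i$ averages. Let $\mathcal F_k$ be the $\sigma$-algebra generated by all $\mathcal G[r]$ and $\Delta_i^r$ with $r<k$. Initial states and estimates are deterministic.

**Assumption 2.** There are constants $\ell_i>0$ such that $\mathbb P(\Delta_i^k=0\mid\mathcal F_k)\ge\ell_i/(\ell_i+1)$ a.s. for all $i$ and $k$.

**Assumption 3** (uniform stochastic strong connectivity). There are an integer $B\ge1$ and $q\in(0,1]$ such that, for every $m\ge0$,
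$$
\mathbb P\big(\mathcal G[mB]\cup\dots\cup\mathcal G[(m+1)B-1]\text{ is strongly connected}\mid\mathcal F_{mB}\big)\ge q\quad\text{a.s.}
$$

Agent $i$ stores vectors $\hat x_{i|j}[k]$ for $j\in\mathcal M_i[k]$, starting from $\mathcal M_i[0]=\{i\}$. The vector $\hat x_{i|i}[k]$ is its local estimate, and the others are buffer copies. With $\mathcal M_i^+[k]:=\mathcal M_i[k]\cup\mathcal N_i[k]$, it first computes, for $j\in\mathcal M_i^+[k]$,
$$
\hat x_{i|j}[k^+]=\begin{cases}
\Phi_\alpha\hat x_{i|i}[k]+\alpha L_i\big(y_i[k]-C_i\hat x_{i|i}[k]\big),& j=i,\\
\hat x_{j|j}[k^+],& j\in\mathcal N_i[k],\\
\Phi_\alpha\hat x_{i|j}[k],&\text{otherwise.}
\end{cases} \tag{4}
$$
If $\Delta_i^k=1$, it keeps all of these vectors: $\mathcal M_i[k+1]=\mathcal M_i^+[k]$ and $\hat x_{i|j}[k+1]=\hat x_{i|j}[k^+]$. If $\Delta_i^k=0$, it averages and empties its buffer:
$$
\hat x_{i|i}[k+1]=Q_i\hat x_{i|i}[k^+]+\frac{1}{|\mathcal M_i^+[k]|}P_i\sum_{j\in\mathcal M_i^+[k]}\hat x_{i|j}[k^+],\qquad \mathcal M_i[k+1]=\{i\}. \tag{5}
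$$

**Theorem 1.** *Under Assumptions 1–3, there is $\bar\alpha>0$ with the following property. For each $\alpha\in(0,\bar\alpha)$, there is a deterministic $\gamma_c\in(0,1)$ such that, for every initial condition,*
$$
\limsup_{k\to\infty}\Big(\max_{i\in\mathcal N}\|\hat x_{i|i}[k]-x[k]\|\Big)^{1/k}\le\gamma_c\quad\text{a.s.} \tag{6}
$$
*In particular, every local estimation error tends to zero almost surely.*

This is the conclusion of [1, Th. 1]. That theorem also assumes that $\mathbb P(\Delta_i^k=0\mid\mathcal F_k)$ is bounded away from one, and that the activations are conditionally independent of each other and of the links.

## III. Proof of Theorem 1

The *stored errors* at step $k$ are $e_{i|j}[k]:=\hat x_{i|j}[k]-x[k]$ for $i\in\mathcal N$ and $j\in\mathcal M_i[k]$. We abbreviate $e_i:=e_{i|i}$. For $j\in\mathcal M_i^+[k]$, the entry from which (4) computes $\hat x_{i|j}[k^+]$ has error
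$$
s_{i|j}[k]:=\begin{cases}e_j[k],& j\in\mathcal N_i[k]\cup\{i\},\\ e_{i|j}[k],&\text{otherwise.}\end{cases}
$$
Each stored error at step $k+1$ is assigned at most $N$ *parents* at step $k$:

- If $\Delta_i^k=1$, the only parent of $e_{i|j}[k+1]$ is $s_{i|j}[k]$.
- If $\Delta_i^k=0$, the parents of $e_i[k+1]$ are all $s_{i|j}[k]$ with $j\in\mathcal M_i^+[k]$.

A stored error *descends* from its parents, from their parents, and so on. These relations concern the labels $(i,j,k)$ and do not depend on the values of the vectors.

### A. Error Dynamics: Locally Observable Part

Let $\alpha_1$ be the least of $\alpha_{\rm E}(F_1),\dots,\alpha_{\rm E}(F_N),\alpha_{\rm E}(A|_{\mathcal S})$. Fix $\alpha\in(0,\alpha_1)$, and choose $\gamma\in(0,1)$ larger than the spectral radii of all $I+\alpha F_i$ and of $\Phi_\alpha|_{\mathcal S}$. The constants $c,c_0,c_1,c_2$ below are deterministic. They may depend on $\alpha$, $\gamma$, and the initial condition.

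**Lemma 1.** *There is $c>0$ such that $\|Q_ie_i[k]\|\le c\gamma^k$ for all $i$ and $k$, and every stored error $z$ at step $k+1$ has the form*
$$
z=P\Phi_\alpha\bar z+f,\qquad \|f\|\le c\gamma^k, \tag{7}
$$
*where $\bar z$ is the mean of the parents of $z$ and $P\in\{I,P_1,\dots,P_N\}$.*

*Proof.* See Appendix I.

### B. Error Dynamics: Jointly Observable Part

Let $\Pi$ be the orthogonal projector onto $\mathcal S$, and let $\mathcal V$ be the closed unit ball of $\mathcal S^\perp$. Define
$$
\|z\|_{\mathcal S}:=\|(I-\Pi)z\|=\max_{v\in\mathcal V}v^\top z,\qquad X[k]:=\max_{i\in\mathcal N,\ j\in\mathcal M_i[k]}\|e_{i|j}[k]\|_{\mathcal S}.
$$
Put $c_A:=\|(I-\Pi)A(I-\Pi)\|$ and $\lambda:=1+\alpha c_A$. The next lemma is the inequality of Section I-A for the actual errors.

**Lemma 2.** *Given $k_0\ge0$, set $R_{k_0}:=X[k_0]$ and $R_{k+1}:=\lambda R_k+c\gamma^k$. Then $X[k]\le R_k$ for all $k\ge k_0$. Moreover, if $z'$ is stored at step $k\ge k_0$ and is a parent of $z$, then*
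$$
R_{k+1}-v^\top z\ \ge\ \frac1{2N}\,(R_k-v^\top z')\qquad\text{for all }v\in\mathcal V. \tag{8}
$$

*Proof.* See Appendix II.

To use (8), we need chains of parents that reach every agent. Set
$$
T:=NB\big(1+\lceil N/B\rceil\big),\qquad p:=\Big(q\prod_{i\in\mathcal N}\frac{\ell_i}{\ell_i+1}\Big)^N.
$$
Let $\mathcal K_m$ be the event that every stored error at step $(m+1)T$ descends from each of $e_1[mT],\dots,e_N[mT]$.

**Lemma 3.** *For every $m\ge0$, $\mathbb P(\mathcal K_m\mid\mathcal F_{mT})\ge p$ a.s.*

*Proof.* See Appendix III.

The initial gap comes from the constant
$$
\rho:=\max_{v\in\mathcal V}\ \min_{j\in\mathcal N}\|P_jv\|.
$$
We have $\rho<1$, since otherwise some unit vector of $\mathcal S^\perp$ would lie in every $\bar{\mathcal O}_j$, hence in $\mathcal S$.

Apply Lemma 2 with $k_0=mT$. With $c_1:=cT\lambda^T$, it gives
$$
X[k]\le R_k\le\lambda^TX[mT]+c_1\gamma^{mT},\qquad mT\le k\le(m+1)T. \tag{9}
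$$
Suppose that $\mathcal K_m$ occurs. Choose a stored error $z$ at step $(m+1)T$ and $v\in\mathcal V$ with $v^\top z=X[(m+1)T]$. Then choose $j$ with $\|P_jv\|\le\rho$. As $P_j$ is symmetric and fixes $\mathcal S$, we have $P_jv\in\mathcal S^\perp$. Hence, by Lemma 1,
$$
v^\top e_j[mT]=(P_jv)^\top e_j[mT]+v^\top Q_je_j[mT]\le\rho X[mT]+c\gamma^{mT}.
$$
Applying (8) along a chain of parents from $z$ back to $e_j[mT]$ yields
$$
R_{(m+1)T}-X[(m+1)T]\ \ge\ (2N)^{-T}\big((1-\rho)X[mT]-c\gamma^{mT}\big).
$$
Put $\delta:=(1-\rho)(2N)^{-T}$. Together with (9), this shows that on every sample path
$$
X[(m+1)T]\le\big(\lambda^T-\delta\mathbf 1_{\mathcal K_m}\big)X[mT]+(c_1+c)\gamma^{mT}.
$$
The variable $X[mT]$ is nonnegative and $\mathcal F_{mT}$-measurable, and it takes finitely many values. By Lemma 3,
$$
\mathbb E X[(m+1)T]\le\theta\,\mathbb E X[mT]+(c_1+c)\gamma^{mT},\qquad \theta:=(1+\alpha c_A)^T-p\delta>0. \tag{10}
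$$
None of $T,p,\delta$ depends on $\alpha$. Define
$$
\bar\alpha:=\min\Big\{\alpha_1,\ \frac{(1+p\delta)^{1/T}-1}{c_A}\Big\},\qquad \gamma_c:=\max\{\gamma,\theta^{1/T}\}, \tag{11}
$$
reading the fraction as $+\infty$ if $c_A=0$. From now on let $\alpha<\bar\alpha$, so that $\theta<1$ and $\gamma_c<1$. By (2) and (10), the sequence $m\mapsto\mathbb EX[mT]$ has rate at most $\gamma_c^T$. By (9), $\operatorname{rate}(\mathbb EX[k])\le\gamma_c$.

### C. Error Dynamics: Jointly Unobservable Part

By the choice of $\gamma$, the formula $\|u\|_*:=\sup_{t\ge0}\gamma^{-t}\|\Phi_\alpha^tu\|$ defines a norm on $\mathcal S$. It satisfies $\|u\|\le\|u\|_*$ and $\|\Phi_\alpha u\|_*\le\gamma\|u\|_*$. Let $Y[k]$ be the maximum of $\|\Pi z\|_*$ over the stored errors $z$ at step $k$. Since $\Pi P=\Pi$ and $\Phi_\alpha\mathcal S\subseteq\mathcal S$, (7) gives
$$
\Pi z=\Phi_\alpha\Pi\bar z+\Pi\Phi_\alpha(I-\Pi)\bar z+\Pi f.
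$$
Therefore $Y[k+1]\le\gamma Y[k]+c_2(X[k]+\gamma^k)$ for some $c_2$. Taking expectations and using (2), we get $\operatorname{rate}(\mathbb EY[k])\le\gamma_c$.

Finally, $W[k]:=\max_i\|e_i[k]\|\le X[k]+Y[k]$. For each $\beta>\gamma_c$, monotone convergence gives
$$
\mathbb E\sum_{k\ge0}\beta^{-k}W[k]=\sum_{k\ge0}\beta^{-k}\,\mathbb EW[k]<\infty.
$$
Thus $\beta^{-k}W[k]\to0$ almost surely. Letting $\beta\downarrow\gamma_c$ along a sequence proves (6). ∎

### D. Parameter Selection

The constants in (11) can be evaluated from the data. Bounding the minimum over $j$ by the mean gives $\rho^2\le\|\frac1N\sum_jP_j-\Pi\|<1$, and the resulting upper bound may replace $\rho$ throughout. The threshold $\bar\alpha$ is nondecreasing in each $\ell_i$. In [1], for $B>1$ and $c_A>0$, the threshold tends to zero as the averaging probabilities tend to one. Do and Lee attribute this behavior to the event used in their proof, and (11) confirms that explanation.

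Under the additional assumptions of [1], their event can also be used here. It consists of $N$ consecutive strongly connected blocks, in each of which all agents average exactly at the last step. Its conditional probability is at least the constant $p_K$ of [1, Eq. (15)]. The marking argument of Appendix III applies with these blocks as rounds. At a step without averaging, (7) gives $\|z-z'\|_{\mathcal S}\le R_{k+1}-R_k$, so (8) holds without the factor $1/(2N)$. Hence (11) is then also valid with $T=NB$, $p=p_K$, and $\delta=(1-\rho)(2N)^{-N}$.

Both choices are conservative. We do not claim that they improve the numerical bounds of [1] for all parameter values.

### E. Comparison with [1]

Four parts of the original proof are no longer needed.

1. *Buffer ages and reduced dynamics* [1, Lemma 1(2) and Lemma 2]. These arise from splitting each buffer error according to its sender's unobservable subspace. We never make that split, and the forcing term in (7) has a deterministic bound however old a copy is.
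2. *Contraction at $\alpha=0$* [1, App. III]. The limiting trajectory and the analysis of equality cases are replaced by (8), applied along one chain.
3. *Perturbation to $\alpha>0$* [1, Lemma 3]. Plant growth enters only through the scalar $R_k$, so no products of transition matrices are compared.
4. *Frequency of favorable windows* [1, Sec. III-B]. Because the forcing bound is deterministic, the single expectation (10) replaces Azuma's inequality, the union bound over intervals, and the pathwise product estimate.

## IV. Conclusion

The convergence theorem of Do and Lee follows from the scalar consensus argument, applied in one well-chosen direction to the errors that the agents store. For small step sizes, joint detectability, uniform stochastic strong connectivity, and a positive lower bound on the conditional averaging probabilities suffice. The observer is unchanged, so the simulations in [1] illustrate Theorem 1 as well. They use step sizes far above the proved thresholds, and this paper does not close that gap.

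## Appendix I. Proof of Lemma 1

Let $e_{i|j}[k^+]:=\hat x_{i|j}[k^+]-x[k+1]$. Since $P_i+Q_i=I$, the errors obey (5) with $e$ in place of $\hat x$. Using $M_i^\top P_i=0$ and (3), we get, for either value of $\Delta_i^k$,
$$
M_i^\top e_i[k+1]=M_i^\top e_i[k^+]=(I+\alpha F_i)M_i^\top e_i[k].
$$
So $\|Q_ie_i[k]\|$ and $\|Q_ie_i[k^+]\|$ are at most $c_0\gamma^k$ for some $c_0>0$. By (3) and (4),
$$
e_{i|j}[k^+]=\Phi_\alpha s_{i|j}[k]+f_{i|j},
$$
where $f_{i|j}$ is either $-\alpha L_jC_jQ_je_j[k]$ or $0$. If $\Delta_i^k=1$, this is (7) with $P=I$. If $\Delta_i^k=0$, then (5) gives (7) with $P=P_i$ and $f=Q_ie_i[k^+]+P_i\bar f$, where $\bar f$ is the mean of the $f_{i|j}$ over $j\in\mathcal M_i^+[k]$. The constant $c:=c_0(1+\alpha\max_j\|L_jC_j\|)$ covers both cases. ∎

## Appendix II. Proof of Lemma 2

If a matrix $G$ maps $\mathcal S$ into itself, then $(I-\Pi)G=(I-\Pi)G(I-\Pi)$. This gives $\|Gu\|_{\mathcal S}\le\|G\|\,\|u\|_{\mathcal S}$ for $G=P$ and $G=P-\frac12I$, and also $\|Au\|_{\mathcal S}\le c_A\|u\|_{\mathcal S}$.

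Assume inductively that $X[k]\le R_k$, and let $z$ be stored at step $k+1$. By (7),
$$
z-\tfrac12\bar z=\big(P-\tfrac12I\big)\bar z+\alpha PA\bar z+f.
$$
Here $\|\bar z\|_{\mathcal S}\le R_k$, and $\|P-\frac12I\|=\frac12$ because $2P-I$ is orthogonal. Hence
$$
\|z-\tfrac12\bar z\|_{\mathcal S}\le\tfrac12R_k+\alpha c_AR_k+c\gamma^k=R_{k+1}-\tfrac12R_k.
$$
It follows that $\|z\|_{\mathcal S}\le R_{k+1}$, which completes the induction. It also follows that, for $v\in\mathcal V$,
$$
R_{k+1}-v^\top z\ge\tfrac12(R_k-v^\top\bar z).
$$
The number $R_k-v^\top\bar z$ is the mean of the at most $N$ nonnegative numbers $R_k-v^\top z'$, with $z'$ ranging over the parents of $z$. This proves (8). ∎

## Appendix III. Proof of Lemma 3

Divide the steps $mT,\dots,(m+1)T-1$ into $N$ *rounds* of length $T/N$. This length is a multiple of $B$ and is at least $B+N$. Call a round *successful* if the union graph of its first $B$ steps is strongly connected and each agent $i$ averages at its $(B+i)$th step. These requirements concern consecutive disjoint sets of steps. By Assumptions 2 and 3 and successive conditioning, all $N$ rounds succeed with probability at least $p$ given $\mathcal F_{mT}$. We show that $\mathcal K_m$ then occurs.

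Fix $j$, and *mark* $e_j[mT]$ and all its descendants. Say that agent $i$ is marked at step $k$ if $e_i[k]$ is marked. Since $e_i[k]$ is always a parent of $e_i[k+1]$, a marked agent stays marked.

Suppose that some agent is unmarked at the start of a round. By strong connectivity, at one of the first $B$ steps of the round, say $k$, there is an edge $(h,i)$ such that $h$ was marked at the start of the round and $i$ was not. Let $k'\ge k$ be the first step at which $i$ averages; it belongs to the same round. For $k\le t\le k'$, the entry $s_{i|h}[t]$ is either $e_h[t]$ or, only when $t>k$, the copy $e_{i|h}[t]$, whose parent is $s_{i|h}[t-1]$. By induction on $t$, all these entries are marked, and hence so is $e_i[k'+1]$. Thus each round marks a new agent until all are marked, which takes at most $N-1$ rounds.

In the last round, every agent empties its buffer. Any copy held at step $(m+1)T$ was therefore received during that round from a marked agent, and so it is marked too. Since $j$ was arbitrary, $\mathcal K_m$ occurs. ∎

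## References

[1] Y. J. Do and J. G. Lee, "A distributed observer with random agent activations over random communication networks," arXiv:2611.11392, 2026.

[2] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," in *Proc. 44th IEEE Conf. Decision and Control*, 2005.

[3] L. Wang, J. Liu, and A. S. Morse, "A hybrid observer for estimating the state of a distributed linear system," arXiv:2208.02936, 2022.

[4] S. Koo, J. G. Lee, and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

[5] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus," arXiv:0802.3922, 2008.

[6] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," arXiv:1503.00808, 2015.

[7] J. Liu, A. S. Morse, A. Nedić, and T. Başar, "Exponential convergence of a distributed algorithm for solving linear algebraic equations," arXiv:1701.00554, 2017.

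[8] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585, 2014.

[9] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[10] M. Fujii and F. Kubo, "Buzano's inequality and bounds for roots of algebraic equations," *Proc. Amer. Math. Soc.*, vol. 117, 1993.

[11] Y. Lou, G. Shi, K. H. Johansson, and Y. Hong, "An approximate projected consensus algorithm for computing intersection of convex sets," arXiv:1205.5927, 2012.

[12] M. Függer and T. Nowak, "Asymptotic subspace consensus in dynamic networks," arXiv:2602.19121, 2026.

[13] P. Yi, J. Lei, J. Chen, Y. Hong, and G. Shi, "Distributed linear equations over random networks," arXiv:2008.09795, 2020.
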